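\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{openproblem}{Open Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\msf}{\mathsf{MSF}}

\title{Is a Second Round Enough?\\
Randomized MST in the Congested Clique with $O(\log^{3/2} n)$-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, given shared randomness, every node of the unicast congested
clique can learn a minimum spanning tree (MST) in \emph{two} rounds, with high
probability, using a link bandwidth of $O(\log^{3/2} n)$ bits. One round is
known to require $\Omega(\log^3 n)$ bits, so this determines the exact round
complexity of MST at the bandwidths in between.

For spanning forests, and for MST with weights from a known set of constant
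size, we obtain two rounds at the standard bandwidth of $O(\log n)$ bits. Here
both the rounds and the bandwidth are optimal. For constant $\epsilon>0$, a
$(1+\epsilon)$-approximate MST can be found with probability $3/4$ in two rounds
of $O(\log n\log\log n)$ bits. Finally, deciding connectivity with high
probability in one round requires $\Omega(\log^3 n)$ bits even if only some
node, which may depend on the input, has to output the answer. Whether
$O(\log n)$ bits suffice for a two-round MST algorithm with general weights
remains open.
\end{abstract}

\section{Introduction}

This paper asks how much a second round of communication helps when computing a
minimum spanning tree in the congested clique~\cite{LPPP}. The network has $n$
nodes with IDs $1,\dots,n$, one for each vertex of a simple input graph
$G=(V,E)$. A node initially knows the IDs of its neighbors in $G$ and the weights
of its incident edges. Weights are nonnegative integers of $O(\log n)$ bits. In
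each synchronous round, a node may send a separate message of $b$ bits to every
other node. We call $b$ the \emph{bandwidth}, and the standard choice is
$b=O(\log n)$. A node \emph{broadcasts} if it sends the same message to everyone.

As in Robinson's study of one-round algorithms~\cite{R}, the nodes have shared
randomness. We use this assumption in all our algorithms. We allow $G$ to be
disconnected, and MST then stands for a minimum spanning forest. The phrase
\emph{with high probability} (w.h.p.) means with probability at least $1-n^{-c}$
for an arbitrary fixed $c$. We assume that $n$ is sufficiently large.

\section{Our Contributions and Related Work}

The number of rounds needed for MST at standard bandwidth was reduced from
$O(\log\log n)$~\cite{LPPP} to $O(\log\log\log n)$~\cite{HPPSS}, then to
$O(\log^* n)$~\cite{GP}, and finally to a constant, first with
randomization~\cite{JN} and later without it~\cite{N}. The constant-round
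algorithms make repeated use of Lenzen's $16$-round routing scheme~\cite{L}.
On the other side, Robinson~\cite{R} used a sketching lower bound of
Yu~\cite{Y} to show that a one-round MST algorithm with success probability
$3/4$ needs bandwidth $\Omega(\log^3 n)$. His bound holds for weights in
$\{0,1\}$, and even if each tree edge only has to be output by one endpoint.
He asked whether two rounds suffice at standard bandwidth or, alternatively,
whether rounds can be traded for bandwidth~\cite[Open Problem~1]{R}.

Our main result is a two-round algorithm whose bandwidth is well below the
one-round lower bound. We are not aware of an earlier two-round algorithm for
general weights with polylogarithmic bandwidth.

\begin{theorem}\label{thm:mst}
There is a two-round algorithm with shared randomness and bandwidth
$O(\log^{3/2} n)$ in which w.h.p.\ every node outputs the entire MST. In all
other executions, every node reports failure.

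More generally, for any $1\le k\le\log n$, it suffices to use bandwidth
$O(k\log n)$ in the first round and to let each node broadcast
$O(\log^2 n/k+\log^3 n/k^3)$ bits in the second.
\end{theorem}

Together with~\cite{R}, this shows that the randomized round complexity of MST
is exactly $2$ whenever $C\log^{3/2}n\le b=o(\log^3 n)$, for a suitable constant
$C$. The answer is the same whether tree edges are output by their endpoints or
by all nodes.

Theorem~\ref{thm:mst} misses the standard bandwidth by a factor of
$\sqrt{\log n}$. We can reduce or remove this factor when there are few
possible weights.

\begin{theorem}\label{thm:few}
Suppose that the weights come from a set of $W$ values known to all nodes. With
shared randomness, all nodes can output the same MST after two rounds
\begin{itemize}
\item[(a)] w.h.p.\ with bandwidth $O(\log n)$, if $W=O(1)$;
\item[(b)] with probability at least $3/4$ and bandwidth $O(\log n\log\log n)$,
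if $W\le\log^{O(1)}n$.
\end{itemize}
\end{theorem}

Part (a) answers Robinson's question positively for a constant number of
weights. This class includes spanning forests and his own hard instances. The
bandwidth in (a) is optimal: there are $n^{n-2}$ labeled trees, while a node sees
only $O(nb)$ bits about $G$ in two rounds. Part (b) gives a
$(1+\epsilon)$-approximate MST for general weights and constant $\epsilon>0$,
by rounding all positive weights up to powers of $1+\epsilon$.

Robinson also asked for the one-round bandwidth of connectivity when an
arbitrary node may announce the result~\cite[Open Problem~2]{R}. His reduction
does not cover this setting, because the referee of the sketching model would
not know which node to simulate. We show that this freedom does not help
algorithms that succeed with high probability.

\begin{theorem}\label{thm:lb}
Consider a one-round algorithm with shared randomness in which each node outputs
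``connected'', ``disconnected'', or nothing. Its bandwidth is $\Omega(\log^3 n)$
if it gives either of the following guarantees on all $n$-node graphs:
\begin{itemize}
\item[(i)] with probability at least $1-\frac1{2n}$, some node answers and no
node answers wrongly;
\item[(ii)] at most one node answers in any execution, and a correct answer is
given with probability at least $3/4$.
\end{itemize}
\end{theorem}

Both bounds are attained by sending the $O(\log^3 n)$-bit sketches of Ahn, Guha
and McGregor to node~$1$ (see \cite{AGM} and \cite[Section~1.2]{Y}).
Theorems~\ref{thm:few} and~\ref{thm:lb} show that deciding connectivity w.h.p.\
at standard bandwidth takes exactly two rounds, whether all nodes or only some
node must answer. For recent work on one-round sketches with tiny or no error,
see~\cite{RT,HL}.

\paragraph{Techniques and their origins.}
Discarding the edges that miss the minimum spanning forest of a subgraph is the
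filtering method of~\cite{LMSV,K}. Contracting vertices according to their
degrees is central to~\cite{JN,N}, and linking vertices to randomly chosen
centers is known as star contraction~\cite{AEGLMN}. With only two rounds, there
is no time to contract first and route afterwards. We instead route each edge
according to its position in the sorted list of an endpoint, and we send the
contracting edges along with it. Contraction must respect the weights, so each
vertex may use only its lightest edges. Lemma~\ref{lem:birthday} shows that
$O(\sqrt{\log n})$ such edges per vertex are enough.

The proof of Theorem~\ref{thm:few}(a) builds on the $k$-out sampling of Holm,
King, Thorup, Zamir and Zwick~\cite{HKTZZ}, who derived a four-round spanning
forest algorithm in a MapReduce model. It uses the recent extension of their
sampling theorem to $k=2$ by Chen and Chen~\cite{CC}. None of our other results
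depends on~\cite{CC}. The hard graphs for Theorem~\ref{thm:lb} are essentially
those of Yu~\cite{Y}, which in turn build on Nelson and Yu~\cite{NY}. Our addition
is to make the advantage of each single node exponentially small.

\section{Proof of Theorem~\ref{thm:mst}}\label{sec:mst}

Break ties between weights by the IDs of the endpoints. The resulting weights
$w(e)$ are distinct, and a weighted edge still fits in $O(\log n)$ bits. Write
$\msf(A)$ for the minimum spanning forest of an edge set $A$. An edge $e\in A$
belongs to $\msf(A)$ if and only if no path of lighter edges of $A$ joins its
endpoints.

Let $\lambda=\lceil\log_2 n\rceil$ and $L=C_0\lambda$, where the integer $C_0$ is
a large constant. We may assume that $k$ is a power of two.

\subsection{Ranks, links and roots}

Let $e_u(i)$ be the $i$-th lightest edge at $u$. The \emph{rank} $\rho(e)$ of an
edge is the smaller of its positions at its two endpoints. For $r\ge1$, let
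$V_r$ be the set of vertices of degree at least $r$. For $u\in V_r$, let $N_r(u)$
consist of the other endpoints of $e_u(1),\dots,e_u(r)$, and put
$t_r(u)=w(e_u(r))$. Set $t_r(u)=\infty$ for $u\notin V_r$. Then
\begin{equation}\label{eq:rank}
\rho(\{u,v\})>r\iff w(\{u,v\})>\max\{t_r(u),t_r(v)\}.
\end{equation}
Order $V_r$ by $t_r$, breaking ties by ID, and denote this order by $\prec$.

A \emph{link set} for $r$ is any set $\Lambda$ of edges of rank at most $r$.
A vertex $u\in V_r$ is a \emph{root} of $\Lambda$ if no path in $\Lambda$ whose
edges have weight at most $t_r(u)$ joins $u$ to a vertex $v\in V_r$ with
$v\prec u$.

\begin{lemma}\label{lem:filter}
Let $\Lambda$ be a link set for $r$, and let $B$ be any set of edges of rank
greater than $r$. Then $B\cap\msf(\Lambda\cup B)$ contains $B\cap\msf(E)$, and
its size is at most the number of roots of $\Lambda$.
\end{lemma}

\begin{proof}
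The first claim holds because a path in $\Lambda\cup B$ is also a path in $G$.

By induction along $\prec$, every $u\in V_r$ is joined to some root $\phi(u)$ by
a walk in $\Lambda$ whose edges have weight at most $t_r(u)$. Form a multigraph
on the roots by replacing each $\{u,v\}\in B\cap\msf(\Lambda\cup B)$ with
$\{\phi(u),\phi(v)\}$. Suppose that it has a cycle, possibly of length one or two,
and let $e$ be the heaviest of the corresponding edges of $B$.
By~\eqref{eq:rank}, the walks from the endpoints of these edges to their roots
use only edges lighter than $e$. These walks and the other edges of the cycle
join the endpoints of $e$, which contradicts $e\in\msf(\Lambda\cup B)$. The
multigraph is therefore a forest.
\end{proof}

We need a link set with about $n/r$ roots that the vertices can choose without
communicating. If $u$ and some $v\prec u$ choose a common neighbor from $N_r(u)$
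and $N_r(v)$, then $u$ is not a root. The next lemma bounds the number of
vertices that avoid such a collision.

\begin{lemma}\label{lem:birthday}
Let $M_1,\dots,M_h$ be subsets of size $\ell\ge k$ of a finite set $Z$. For each
$u$, let $A_u$ and $A'_u$ be uniformly random $k$-subsets of $M_u$, with all
choices independent. Call $u$ \emph{fresh} if $A_u$ is disjoint from
$A_v\cup A'_v$ for every $v<u$. For every integer $s\ge1$,
\[
\Pr[\text{at least $s$ indices are fresh}]\le\frac{\mu^s}{s!},
\qquad\text{where }\mu=\frac{|Z|}{\ell}\Bigl(1+\frac{\ell}{k^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $p=k/\ell$ and $c(y,u)=|\{v<u:y\in M_v\}|$. With the convention $0^0=1$,
define
\[
\beta_u=\E\Bigl[\prod_{y\in A_u}(1-p)^{c(y,u)}\Bigr].
\]
Fix a set $I$ of $s$ indices. If all of them are fresh, then the sets $A_u$ for
$u\in I$ are pairwise disjoint, and each $A'_v$ avoids
\[
D_v=M_v\cap\bigcup_{u\in I,\;u>v}A_u .
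\]
Condition on pairwise disjoint values of $(A_u)_{u\in I}$. Disjointness gives
$\sum_v|D_v|=\sum_{u\in I}\sum_{y\in A_u}c(y,u)$. The sets $A'_v$ are
independent, and $A'_v$ avoids $d$ given elements of $M_v$ with probability
$\binom{\ell-k}{d}/\binom{\ell}{d}\le(1-p)^d$. So the conditional probability
that all of $I$ is fresh is at most
$\prod_{u\in I}\prod_{y\in A_u}(1-p)^{c(y,u)}$. This bound holds trivially when
the $A_u$ are not disjoint. Since the $A_u$ are independent, all of $I$ is fresh
with probability at most $\prod_{u\in I}\beta_u$. A union bound over $I$ gives at
most $(\sum_u\beta_u)^s/s!$.

It remains to show that $\sum_u\beta_u\le\mu$. A product of $k$ nonnegative
numbers is at most the average of their $k$-th powers, so
\[
\beta_u\le\frac1\ell\sum_{y\in M_u}(1-p)^{k\,c(y,u)}.
\]
For a fixed $y$, the indices $u$ with $y\in M_u$ have
$c(y,u)=0,1,2,\dots$ in turn. Using $(1-p)^k\le1/(1+pk)$, we obtain
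\[
\sum_u\beta_u\le\frac{|Z|}{\ell}\cdot\frac1{1-(1-p)^k}
\le\frac{|Z|}{\ell}\Bigl(1+\frac1{pk}\Bigr)=\mu. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:links}
Let $k\le r<n$. Using shared randomness and no communication, each vertex can
choose at most $2k$ incident edges such that the chosen edges always form a link
set $\Lambda_r$ for $r$, and w.h.p.\ $\Lambda_r$ has
$O\bigl((n/r+\lambda)(1+\lambda/k^2)\bigr)$ roots.
\end{lemma}

\begin{proof}
If $r\le4L$, let $Z=V$ and $\ell=r$. Otherwise let $\ell=L$, and use the shared
randomness to put each vertex into $Z$ independently with probability $4L/r$.
In both cases $k\le\ell\le4L$. By Chernoff bounds, w.h.p.
\begin{equation}\label{eq:Z}
|Z|/\ell\le8n/r\qquad\text{and}\qquad |N_r(u)\cap Z|\ge\ell
\text{ for all }u\in V_r.
\end{equation}
Each $u\in V_r$ lets $M_u$ be the $\ell$ smallest IDs in $N_r(u)\cap Z$, draws
$A_u$ and $A'_u$ as in Lemma~\ref{lem:birthday}, and chooses its edges to
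$A_u\cup A'_u$. If $N_r(u)\cap Z$ is too small, it chooses nothing. All chosen
edges have rank at most $r$.

Fix $Z$ satisfying~\eqref{eq:Z}, and index the sets $M_u$ in the order $\prec$.
If $u$ is not fresh, then $\Lambda_r$ contains a path $u,y,v$ with $v\prec u$.
Its two edges have weight at most $t_r(u)$ and $t_r(v)\le t_r(u)$, respectively.
Hence every root is fresh. We have $\mu\le(8n/r)(1+4L/k^2)$. For
$s=\lceil2e\mu\rceil+L$, Lemma~\ref{lem:birthday} bounds the probability of $s$
or more roots by $(e\mu/s)^s\le2^{-L}$.
\end{proof}

\subsection{The algorithm}

The \emph{scales} are the numbers $r\in\{k,2k,4k,\dots\}$ below $n$. There are at
most $\lambda$ scales, and their sum is less than $2n$. For a scale $r$ and
$0\le j<r/k$, define the \emph{batch}
\[
B_{r,j}=\{e_u(i):\ u\in V,\ r+jk<i\le r+(j+1)k,\ \rho(e_u(i))>r\},
\]
ignoring positions beyond the degree of $u$. Every edge of rank greater than $k$
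has its rank in $(r,2r]$ for some scale $r$, and so lies in some batch.

Give each batch of scale $r$ a team of
\[
g_r=\Bigl\lceil\frac k\lambda\Bigl(\frac nr+\lambda\Bigr)\Bigr\rceil
\]
\emph{workers}. Scale $r$ uses $(r/k)g_r\le n/\lambda+2r$ workers, so there are
at most $5n$ workers in total. We fix in advance an assignment in which each node
simulates at most five of them.

\paragraph{Round 1.}
Each vertex $u$ broadcasts its $k$ lightest edges. To every worker of $B_{r,j}$,
it also sends $t_r(u)$, the edges it chose for $\Lambda_r$, and its edges in
positions $r+jk+1,\dots,r+(j+1)k$. This takes $O(k\log n)$ bits per link.

\paragraph{Round 2.}
By~\eqref{eq:rank}, all workers of $B_{r,j}$ now know $\Lambda_r$ and $B_{r,j}$.
They all compute the same set
\[
F_{r,j}=B_{r,j}\cap\msf(\Lambda_r\cup B_{r,j}).
\]
If its size exceeds the bound of Lemma~\ref{lem:links}, they broadcast a failure
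flag. Otherwise they sort $F_{r,j}$ and cut it into $g_r$ nearly equal parts, and
the $i$-th worker broadcasts the $i$-th part. A part has
$O((\lambda/k)(1+\lambda/k^2))$ edges, so each node broadcasts
$O(\lambda^2/k+\lambda^3/k^3)$ bits.

\paragraph{Output.}
If a flag was raised, every node reports failure. By Lemmas~\ref{lem:filter}
and~\ref{lem:links} and a union bound over the scales, w.h.p.\ this does not
happen. Otherwise every node outputs the minimum spanning forest of all edges
that were broadcast. These edges include all of $\msf(E)$: those of rank at most
$k$ were broadcast in round~1, and the others lie in some $F_{r,j}$ by
Lemma~\ref{lem:filter}. The output is therefore $\msf(E)$. Taking
$k=\Theta(\sqrt{\log n})$ gives bandwidth $O(\log^{3/2}n)$ in both rounds.
\qed

\section{Proof of Theorem~\ref{thm:few}}

When there are few weights, we can replace all large scales by linear sketches.
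A sketch is too long to be broadcast by its vertex, but other nodes can add up
the sketches of a large component and broadcast only the sum.

For a vertex $u$ of a graph, let $a_u$ be its signed incidence vector, indexed by
pairs of vertices. The entry of an edge $\{u,v\}$ is $+1$ if $u<v$ and $-1$ if
$u>v$, and all other entries are zero. In $\sum_{u\in P}a_u$, only the edges
leaving $P$ remain.

\begin{lemma}[\cite{AGM}]\label{lem:agm}
There is a random linear map $\Phi$ with $m=O(\log^3 n)$ output coordinates of
$O(\log n)$ bits each that has the following property. For any graph on $V$ and
any partition $\mathcal P$ of $V$, both independent of $\Phi$, the sums
$\sum_{u\in P}\Phi(a_u)$ for $P\in\mathcal P$ w.h.p.\ yield a set of edges of the
graph that forms a spanning forest after the parts are contracted.
\end{lemma}

This is the algorithm of~\cite{AGM}, started from $\mathcal P$ rather than from
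singletons.

Rename the weights $1,\dots,W$, where $W\le\log^{O(1)}n$. For a subgraph $H$ of
$G$, let $H_t$ consist of all vertices and the edges of $H$ of weight at most
$t$. Ranks and the word ``lighter'' still refer to the order with ties broken.
Let $\Delta$ be the least power of two with $\Delta\ge W\lambda^5$. Using shared
randomness, put each vertex into a set $Z$ independently with probability
$L/\Delta$. W.h.p.,
\begin{equation}\label{eq:hit}
|Z|\le2Ln/\Delta\qquad\text{and}\qquad N_\Delta(u)\cap Z\ne\emptyset
\text{ for all }u\in V_\Delta.
\end{equation}

In round~1, each vertex will broadcast $O(\kappa)$ incident edges, for a
parameter $\kappa\ge1$. These include its lightest edge to $Z$, if it has one.
Let $H$ be the graph of all these edges. A component of $H_t$ is \emph{large} if
it meets $Z$ or has more than $\Delta$ vertices, and \emph{small} otherwise.
Under~\eqref{eq:hit}, $H_t$ has $O(n/(W\lambda^4))$ large components, and every
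vertex of a small component has degree less than $\Delta$ in $G_t$. Let $X$ be the
set of edges that, for some $t$, lie in $G_t$ and leave a small component
of $H_t$.

\begin{lemma}\label{lem:complete}
Fix a constant $c_1\ge1$. There is a two-round algorithm with bandwidth
$O(\kappa\log n)$, including the broadcast of $H$, with the following property.
Conditioned on any $Z$ and $H$ that satisfy~\eqref{eq:hit} and
$|X|\le c_1\kappa n$, all nodes w.h.p.\ output the same MST.
\end{lemma}

\begin{proof}
We run two procedures in parallel, using randomness independent of $Z$ and $H$.

The first makes $X$ public. Fix $\Delta$ disjoint groups of
$\lfloor n/\Delta\rfloor$ nodes. In round~1, each vertex maps its (at most)
$\Delta$ lightest edges to the groups by a uniformly random injection, and sends
each edge to all members of its group. Every edge of $X$ is sent, since it lies
in some $G_t$ in which one of its endpoints has degree less than $\Delta$. After
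round~1 all nodes know $H$, so they can tell which received edges belong to $X$.
The number of such edges in a group is at most a sum of independent indicators,
one per sender, with mean at most $2|X|/\Delta$. By a Chernoff bound it is
$O(\kappa n/\Delta)$ w.h.p. In round~2 the group divides these edges among its
members, and each member broadcasts $O(\kappa)$ of them.

The second procedure adds up sketches. Fix $Wm$ disjoint groups of
$\lfloor n/(Wm)\rfloor$ nodes, indexed by pairs $(t,j)$. Each group has more
members than $H_t$ has large components. In round~1, each vertex $u$ sends
coordinate $j$ of $\Phi(a_u)$, computed for $G_t$, to all of group $(t,j)$. In
round~2, the $i$-th member of that group broadcasts the sum of these values over
the $i$-th large component of $H_t$, in order of smallest ID.

For each $t$, every node subtracts the contributions of the edges of $X$ and
obtains the sums for the graph $G_t-X$ over all large components of $H_t$. The
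sums over the small components are zero, because no edge of $G_t-X$ leaves them.
Lemma~\ref{lem:agm} now supplies edges that, together with $H_t$ and the edges of
$X$ in $G_t$, span every component of $G_t$. For $t=1,\dots,W$, each node uses
these edges in a fixed order to extend its spanning forest of $G_{t-1}$ to one of
$G_t$. This is an execution of Kruskal's algorithm, so the result is an MST.
\end{proof}

It remains to choose $H$ so that $X$ is small.

\subsection{A constant number of weights}

\begin{lemma}[{\cite[Theorem 1]{CC}}]\label{lem:twoout}
Let every non-isolated vertex of a simple $n$-vertex graph choose two incident
edges independently and uniformly. The expected number of edges of the graph that
join different components of the chosen subgraph is $O(n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:few}(a)]
For each $t$, include in $H$ such a sample $K$ of $G_t$. As $W=O(1)$, we may take
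$\kappa=1$. Fix $t$. Call a component of $K$ \emph{tiny} if it has at most
$\Delta$ vertices, all of degree less than $\Delta$ in $G_t$. Let $Y_t$ be the
sum, over the tiny components, of the number of edges of $G_t$ leaving them.
Under~\eqref{eq:hit}, every small component of $H_t$ is a union of tiny
components. Hence $|X|\le\sum_tY_t$.

Lemma~\ref{lem:twoout} gives $\E Y_t=O(n)$. Each component contributes between
$0$ and $\Delta^2$ to $Y_t$, so adding or removing one edge of $K$ changes $Y_t$
by at most $2\Delta^2$. Changing one of the at most $2n$ independent choices thus
changes $Y_t$ by at most $4\Delta^2$. McDiarmid's inequality gives
\[
\Pr[Y_t>\E Y_t+n]\le\exp\bigl(-n/(16\Delta^4)\bigr).
\]
So $|X|=O(n)$ w.h.p., and Lemma~\ref{lem:complete} applies.
\end{proof}

\subsection{Polylogarithmically many weights}

Here a bound on the expected number of roots is enough. Two links per vertex,
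chosen by min-wise hashing~\cite{B}, achieve it.

\begin{lemma}\label{lem:minhash}
Let $h(y)$ and $h'(y)$, for $y\in V$, be independent and uniform in $[0,1]$. Let
each $u\in V_r$ choose its edges to the vertex of $N_r(u)$ that minimizes $h$ and
to the one that minimizes $h'$. The resulting link set has at most $2n/(r+1)$
roots in expectation.
\end{lemma}

\begin{proof}
Let $\alpha_{u,y}$ be the probability that $y$ minimizes $h$ on $N_r(u)$, but on
no $N_r(v)$ with $v\prec u$. For a root $u$, such an event must occur for both
$h$ and $h'$. By independence and Cauchy--Schwarz,
\[
\Pr[u\text{ is a root}]\le\Bigl(\sum_{y\in N_r(u)}\alpha_{u,y}\Bigr)^2
\le r\sum_y\alpha_{u,y}^2 .
\]
Fix $y$, and let $f_u(x)$ be the probability of the event defining
$\alpha_{u,y}$, given $h(y)=x$. Then $f_u(x)\le(1-x)^{r-1}$. Also
$\sum_uf_u(x)\le1$, as these events are disjoint. Therefore
\[
\sum_u\alpha_{u,y}^2=\int_0^1\!\!\int_0^1\sum_uf_u(x)f_u(x')\,dx\,dx'
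\le\int_0^1\!\!\int_0^1(1-\max\{x,x'\})^{r-1}\,dx\,dx'=\frac2{r(r+1)}.
\]
Summing over $y$ proves the lemma.
\end{proof}

Only the orders induced by $h$ and $h'$ matter, so the algorithm just needs two
shared random permutations.

\begin{proof}[Proof of Theorem~\ref{thm:few}(b)]
Each vertex $u$ puts $e_u(1)$ into $H$. For each $r\in\{1,2,4,\dots,\Delta/2\}$,
it adds its links from Lemma~\ref{lem:minhash}. It also picks $i\in(r,2r]$
uniformly and adds $e_u(i)$, if this edge exists. Thus we may take
$\kappa=\log_2\Delta=O(\log\log n)$.

We bound $X$ by Chan's backward analysis~\cite{C} of the sampling lemma of
Karger, Klein and Tarjan~\cite{KKT}. Fix $r$. Let $\Lambda$ be its link set, and
let $B$ be the set of edges picked for $r$ that have rank greater than $r$.
Consider $e=e_u(i)$ with $r<i\le2r$ and $\rho(e)>r$. Let $\mathcal E_{u,i}$ be
the event that the endpoints of $e$ are not joined by lighter edges taken from
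$\Lambda$ and from the picks in $B$ of vertices other than $u$. This event is
independent of the pick of $u$, and it occurs whenever $e\in X$. If it occurs and
$u$ picks $e$, then $e\in\msf(\Lambda\cup B)$. An edge can be picked by at most
two vertices, so Lemmas~\ref{lem:filter} and~\ref{lem:minhash} give
\[
\frac1r\sum_{u,i}\Pr[\mathcal E_{u,i}]
\le2\,\E|B\cap\msf(\Lambda\cup B)|\le\frac{4n}{r+1}.
\]
In expectation, $X$ therefore has at most $4n$ edges with rank in $(r,2r]$. It
has no edge of rank $1$, and under~\eqref{eq:hit} none of rank above $\Delta$. By
Markov's inequality, \eqref{eq:hit} and $|X|\le20\kappa n$ both hold with
probability at least $4/5-o(1)$. Lemma~\ref{lem:complete} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}

Let $\chi=1$ if the input is connected and $\chi=-1$ otherwise. Encode the output
of node $i$ in the same way as $o_i\in\{1,-1,0\}$, with $0$ for no answer. Then
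$\sum_io_i\chi$ is the number of correct answers minus the number of wrong ones.
Each of (i) and (ii) implies that, on every input,
\begin{equation}\label{eq:adv}
\sum_{i=1}^n\E[o_i\chi]\ge\frac14 .
\end{equation}
We give an input distribution on which every term is exponentially small unless
$b=\Omega(\log^3n)$.

We use the following one-way communication problem. Alice has a set
$S\subseteq[U]$. Bob has a proper subset $T\subsetneq S$ and a partition
$(P^+,P^-)$ of $[U]\setminus T$. It is promised that $S\setminus T\subseteq
P^\xi$ for a sign $\xi$. Bob must find $\xi$ from a single message of Alice.

\begin{lemma}[{\cite[Lemma 5]{Y}}]\label{lem:yu}
If $\exp(-U^{1/4})<\delta<1/\log^4U$, there is an input distribution
$\mathcal D$ on which every one-way protocol with error at most $\delta$ has
expected cost $\Omega(\log(1/\delta)\log^2U)$.
\end{lemma}

Set $U=\lfloor n^{1/8}\rfloor$, $\delta=1/U$ and $q=4U^3$. Suppose for a
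contradiction that $b\le c_2\log^3n$, where the constant $c_2$ is so small that
every protocol sending $4b$ bits errs on $\mathcal D$ with probability greater
than $\delta$. By averaging, this includes protocols with public coins. Note that
$b\le U$.

\paragraph{The hard graphs.}
We first build a signed graph from $q$ independent instances
$(S_j,T_j,P_j^+,P_j^-)\sim\mathcal D$, with answers $\xi_j$, and an independent
uniform index $J\in[q]$. Its vertices are $s$, $t$, and $v_j$, $x_{j,a}$, $y_a^+$,
$y_a^-$ for $j\in[q]$ and $a\in[U]$. Put $\psi_j(a)=x_{j,a}$ if $a\in T_j$, and
$\psi_j(a)=y_a^\sigma$ if $a\in P_j^\sigma$. The edges are as follows:
\begin{itemize}
\item $v_j$ is adjacent to $\psi_j(a)$ for every $a\in S_j$;
\item $t$ is adjacent to all $y_a^\sigma$, and to all $x_{j,a}$ with
$a\notin T_j$;
\item $s$ is adjacent to $v_J$.
\end{itemize}
The edges $\{t,y_a^-\}$ have sign $-1$ and all others have sign $+1$. This graph
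is connected, because each $S_j\setminus T_j$ is nonempty. We give $s$ and $t$
fixed labels and assign the remaining labels by a uniformly random bijection.

A \emph{block} is the double cover of this graph. It has vertices $(z,\sigma)$
for $\sigma=\pm1$, and an edge $\{z,z'\}$ of sign $\tau$ joins $(z,\sigma)$ to
$(z',\tau\sigma)$ for both $\sigma$. Define $\varphi(t)=1$,
$\varphi(y_a^\sigma)=\sigma$ and $\varphi(v_j)=\xi_j$, and let $s$ and each
$x_{j,a}$ take the value of their only neighbor. Every edge $\{z,z'\}$ has sign
$\varphi(z)\varphi(z')$. So a block has exactly two components, and $(s,\sigma)$
lies in the component of $(t,\xi_J\sigma)$. Call $\xi_J$ the \emph{sign} of the
block.

Take $U^3$ independent blocks and arrange them in a ring, joining $(t,\sigma)$ in
each block to $(s,\sigma)$ in the next. The ID of a vertex is a fixed function of
its block, its label and $\sigma$. This uses $O(U^7)\le n$ vertices. Attach the
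remaining vertices as leaves to $(t,1)$ in the first block, and count them as
part of that block. The graph is connected if and only if the product of the
signs of all blocks is $-1$.

By averaging, we can fix all coins of the algorithm so that~\eqref{eq:adv} holds
for this distribution.

\paragraph{One block.}
Fix a node ID $i$ and a block that does not contain it. Let $Q$ consist of the
labeling of this block and all its sets $T_j,P_j^+,P_j^-$. Let $M_j$ consist of
the four messages that $(v_j,1)$ and $(v_j,-1)$ would send to $i$ in the two cases
$J=j$ and $J\ne j$. Put $M=(M_1,\dots,M_q)$. Let $R$ consist of the messages sent
to $i$ by the $4U$ copies of the vertices $y_a^\sigma$. The neighborhoods of all
other vertices of the block are determined by $Q$ and $J$. Hence
$\Gamma=(Q,M,R,J)$ determines everything that $i$ receives from the block.
Moreover, $J$ is independent of $(Q,M,R,\xi_1,\dots,\xi_q)$.

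We claim that every predictor of $\xi_j$ from $(Q,M_j)$ errs with probability
greater than $\delta$. The labels of $v_j,\psi_j(1),\dots,\psi_j(U)$ form a
uniformly random sequence of distinct labels, independent of the $j$-th instance.
Alice and Bob can therefore draw them with public coins. Alice computes $M_j$
from these labels and $S_j$, and sends its $4b$ bits. Given these labels and Bob's
input, the rest of $Q$ is independent of $S_j$, so Bob can sample it and apply
the predictor. The claim now follows from the choice of $c_2$.

The binary entropy of $p$ is at least $2\min\{p,1-p\}$, so the claim gives
$\Ent(\xi_j\mid Q,M_j)\ge2\delta$. Given $Q$, the pairs $(\xi_j,M_j)$ are
independent. Consequently,
\begin{align*}
\Ent(\xi_J\mid\Gamma)&=\frac1q\sum_j\Ent(\xi_j\mid Q,M,R)
\ge\frac1q\bigl(\Ent(\xi_1,\dots,\xi_q\mid Q,M)-\Ent(R)\bigr)\\
&\ge2\delta-\frac{4Ub}{q}\ge\delta .
\end{align*}
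Let $\eta=\E[\xi_J\mid\Gamma]$. The binary entropy of $p$ is at most
$2\sqrt{p(1-p)}$, so Jensen's inequality yields
$\delta\le\E\sqrt{1-\eta^2}\le\sqrt{1-\E\eta^2}$. Thus
$\E|\eta|\le\sqrt{1-\delta^2}$.

\paragraph{All blocks.}
The output $o_i$ is determined by the block containing $i$ together with the
variables $\Gamma$ of the other $U^3-1$ blocks. The blocks are independent, and
$-\chi$ is the product of their signs. Therefore
\[
|\E[o_i\chi]|\le(1-\delta^2)^{(U^3-1)/2}\le e^{-U/4}.
\]
The sum in~\eqref{eq:adv} is then at most $ne^{-U/4}=o(1)$, a contradiction.
\qed

\section{Discussion and Open Problems}

For connectivity and for a constant number of weights, a second round brings the
bandwidth down from $\Theta(\log^3n)$ to $O(\log n)$. For general weights, our
algorithm leaves a gap with a simple cause. Each of the $\Theta(\log n)$ scales
may keep about $n/k$ edges when a worker receives $k$ edges from each vertex, and
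the two rounds balance at $k=\sqrt{\log n}$. What remains of Robinson's first
question is whether this loss is necessary.

\begin{openproblem}
Is there a two-round MST algorithm for general weights with bandwidth
$o(\log^{3/2}n)$, or even $O(\log n)$?
\end{openproblem}

The proof of Theorem~\ref{thm:lb} needs correct answers to outnumber wrong ones
in expectation. It does not cover an algorithm that usually produces a single
correct answer but, with small constant probability, makes many nodes err at
once.

\begin{openproblem}
Does one-round connectivity still require bandwidth $\Omega(\log^3n)$ if the only
guarantee is that, with probability $3/4$, some node answers and no node answers
wrongly?
\end{openproblem}

\end{document}
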